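# The Price of Anonymous Control in Matching Games for User Association in WLANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the controlled matching game of Touati et al., an operator taxes the cells of an 802.11 network so that selfish users and access points (APs) reach a better association. We bound the throughput that such control must lose in the worst case. The model is saturated and free of collisions and interference, coverage is arbitrary, and ties are broken by index. The controller knows the network and may rotate among controls over time. It may give a cell any payoff that depends only on its AP and on the data rates of its users. Suppose that rates lie within a factor $\rho$ and that there are $F\ge\max(2,\rho^2)$ APs. For each $1<\alpha<\infty$, the worst-case loss in $\alpha$-fair throughput against a central scheduler is $\Theta_\alpha(\rho^{1-1/\alpha}\log F/\log 2\rho)$. For $\alpha\le1$ it is $O_\alpha(\log 2\rho)$, whatever $F$. For max-min fairness our bounds differ by a factor $O(\log 2\rho)$. The lower bounds use two data rates. The upper bounds use only Gaussian taxes with one scale factor per AP.

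**Index Terms:** matching games, core stability, control, fairness, lower bounds, 802.11.

## I. Introduction

All saturated users of an IEEE 802.11 cell obtain about the same throughput, so slow users hold back fast ones. This is the 802.11 *anomaly* [2]. Where APs overlap, the choice of association can reduce both the anomaly and the imbalance between cells.

Touati, El-Azouzi, Coupechoux, Altman and Kelif [1] leave this choice to selfish players. A controller multiplies the worth of each cell by a tax that depends on its size, and the players then form a core stable matching. Simulations in [1] show that this largely removes *unemployment*, in which users are left without an AP, and that it can raise throughputs considerably.

How far can this mechanism be improved? Would it help to tax the whole rate composition of a cell? Would it help to change the taxes over time, so that users take turns at being badly served? Can a controller with both powers approach a central scheduler?

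We show that the answer depends on the fairness objective. For a fixed range of rates, rotating taxes come within a constant factor of the proportionally fair optimum, which is the network-wide Nash bargaining solution. For every stricter $\alpha$-fair objective, the worst-case loss grows logarithmically with the number of APs. Taxing rate compositions does not change this growth.

### A. Related Work

Centralized association has been studied for proportional fairness [3], [4] and for max-min fairness [5], and constant-factor approximations are known. These algorithms direct individual users. Cell breathing [6] instead steers users through beacon powers, and its APs do not choose their users.

The stability of the game in [1] rests on a theorem of Pycia [7]. Under equal sharing, the greedy description of the stable structure goes back to Farrell and Scotchmer [8]. The throughput of the controlled game is assessed in [1] by simulation.

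Size taxes lead to serial dictatorships in which APs pick users. Caragiannis and Rathi [9] introduced the price of serial dictatorship, which compares the best order with the optimum, and showed that it is one for one-to-one weighted matching. Bouveret et al. [10] optimize the quotas of a serial dictatorship for the fairness of the pickers, under random preferences. Here the welfare is that of the picked users, who also congest one another.

Lower bounds for coordination mechanisms on unrelated machines [11] are close in spirit. They concern policies fixed before the instance is known, whereas our controller knows the instance. We know of no earlier bounds on the price defined below.

### B. Contributions

- We construct networks with two rates in which every rotation of anonymous controls loses a factor $\Omega_\alpha(\rho^{1-1/\alpha}\log F/\log2\rho)$, for $1<\alpha<\infty$ and $F\ge\max(2,\rho^2)$.
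- We match this bound by rotating the Gaussian taxes of [1], each multiplied by a constant that depends on the AP.
- We show that for $\alpha\le1$ the loss is bounded independently of the numbers of APs and users.

Section II gives the system model and Section III the game. Sections IV and V state the lower and upper bounds, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

There are at most $F$ APs and $W$ users, the latter indexed $1,\dots,W$. Each user is covered by at least one AP. If $f$ covers $w$ at data rate $\theta_{wf}$, the *air time* of the pair is $t_{wf}=1/\theta_{wf}$. Units are chosen so that $t_{wf}\in[1,\rho]$.

A *cell* $(f,B)$ consists of an AP and a nonempty set of users that it covers. Its *load* is $T_f(B)=\sum_{w\in B}t_{wf}$, and each of its users has throughput $1/T_f(B)$. This is the usual collision-free model of the anomaly. Letting the AP also contend with air time 1 would change our bounds by at most a factor two.

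An *association* is a set of disjoint cells. Users outside these cells have throughput zero. Let $\mathcal R$ be the convex hull of the throughput vectors of all associations. It is the set of long-run throughputs available to a central scheduler.

We evaluate a vector $r$ by the mean associated with $\alpha$-fairness [12]:
$$M_\alpha(r)=\Big(\frac1W\sum_w r_w^{1-\alpha}\Big)^{1/(1-\alpha)},\qquad \alpha\ge0 .$$
By continuity, $M_1$ is the geometric mean (proportional fairness) and $M_\infty$ is the minimum (max-min fairness). For $\alpha>1$ we write
$$\beta=\alpha-1,\qquad \gamma=1-1/\alpha,\qquad \sigma=\rho^\gamma .$$
The symbol $\log$ denotes the binary logarithm.

## III. Matching Game Formulation

### A. Controls and Stable Associations

As in the numerical study of [1], the controlled worth of a cell is shared equally. All members of a cell therefore have the same virtual payoff. This payoff determines their preferences and does not alter their real throughputs.

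**Definition 1 (Anonymous control).** A control is *anonymous* if the payoff of $(f,B)$ depends only on $f$ and the multiset $\{t_{wf}:w\in B\}$.

**Definition 2 (Scaled Gaussian tax).** This is the anonymous control with payoff $c_f(|B|)/T_f(B)$, where
$$c_f(q)=e_f\exp\big(-(q-\hat q_f)^2/2s^2\big),\qquad 0<e_f\le1 .$$

The tax of [1] has $e_f=1$.

Players prefer a cell to being alone exactly when its payoff is positive. They rank cells by payoff, and all of them break ties by the two rules of [1]: lowest AP index first, then lexicographic order of user indices. An association is *core stable* if no player prefers to be alone and no cell is preferred by all its members to their present situation.

The ranking is common and strict, so there is exactly one core stable association. It is obtained by repeatedly forming the best cell of positive payoff among the remaining players [8].

We describe associations by letting the APs act in turn. A user is *available* until an AP takes it. The *list* of an AP consists of the available users that it covers, sorted by increasing air time and then by index. An association is *serial* if, for some order of the APs, each takes a possibly empty prefix of its list.

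**Lemma 1.**

(a) *In the stable association of an anonymous control, the APs can be ordered so that the following holds. If $f$ takes $w$, then it takes every available $w'<w$ with $t_{w'f}=t_{wf}$.*

(b) *For every serial association, some scaled Gaussian tax has a stable association that contains all its cells.*

*Proof.* See Appendix A.

### B. Rotating the Control

A single control can perform very badly.

**Example 1.** Let all air times be 1. There are $kF$ users covered by all APs, followed in index by one private user per AP. An even split gives everyone $1/(k+1)$. If a stable association serves everyone, then by Lemma 1(a) its first AP takes all the common users. Thus every single anonymous control has $M_\alpha\le M_1\le(kF+1)^{-k/(k+1)}$ for $\alpha\ge1$. As $k$ grows, it loses a factor $F-o(1)$.

We therefore let the controller divide time among several controls, at no switching cost. Let $\mathcal R^{\rm an}$ and $\mathcal R^{\rm tax}$ be the convex hulls of the stable throughput vectors of anonymous controls and of scaled Gaussian taxes.

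**Definition 3 (Price of control).** For $X\in\{\mathrm{an},\mathrm{tax}\}$, let
$$P^X_\alpha(F,\rho)=\sup\ \frac{\max_{r\in\mathcal R}M_\alpha(r)}{\max_{r\in\mathcal R^X}M_\alpha(r)},$$
where the supremum is over all networks of Section II.

Clearly $P_\alpha^{\rm an}\le P_\alpha^{\rm tax}$.

## IV. Limits of Anonymous Control

**Theorem 1.** *Let $F\ge\max(2,\rho^2)$. For $1<\alpha<\infty$,*
$$P^{\rm an}_\alpha(F,\rho)=\Omega_\alpha\Big(\rho^{1-1/\alpha}\,\frac{\log F}{\log2\rho}\Big).$$
*Moreover, $P^{\rm an}_\infty(F,\rho)=\Omega(\rho\log F/\log^2 2\rho)$. Both bounds hold with air times in $\{1,\rho\}$.*

*Proof.* See Appendix D, which uses the following networks.

### A. The Networks

Let $d\ge1$ and $G\ge2$ be powers of two. Take sets of APs $\mathcal F_1,\dots,\mathcal F_L$, not necessarily disjoint, of sizes $N_i=dG^{L-i}$. Take positive multiples $a_1,\dots,a_L$ of $N_1$.

The users form $L$ levels, indexed one level after another. Level $i$ contains the following users, in order of index.

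1. *Heads.* For each $f\in\mathcal F_i$, there are $a_i$ users covered only by $f$.
2. *Blocks.* There are $da_i$ blocks, whose users are covered by exactly the APs of $\mathcal F_i$. A block has $N_i$ *decoys*, one owned by each of these APs, followed by $N_i/d$ *targets*.
3. *Tails.* For each $g\in\mathcal F_i$, $j>i$ and $f\in\mathcal F_j\setminus\{g\}$, there are $b_{ij}=2^{i-j}a_i/N_j$ users covered only by $g$ and $f$. They are owned by $g$.

The number $b_{ij}$ is an integer because $2^{j-i}N_j$ divides $N_1$. A decoy has air time 1 at its owner, and every other covered pair has air time $\rho$. Level $i$ has $a_iN_i$ targets, and each AP owns at most $a_i$ of its tails.

### B. Two Obstructions

Fix the stable association of an anonymous control. Let $n_f$ count the users taken by $f$ other than its own decoys, and let $v_{fi}$ count its targets of level $i$. With $0/0=0$, put
$$x_i=\frac1{N_i}\sum_f\frac{v_{fi}}{n_f},\qquad z_i=\max(x_i-1/N_i,\,0).$$
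The load of $f$ is at least $\rho n_f$. The targets of level $i$ therefore have mean throughput at most $x_i/(\rho a_i)$.

The first obstruction is the anomaly. To reach its targets, an AP must take decoys of later APs at the slow rate.

**Lemma 2.** *If $i\le j$ and $\mathcal F_i\supseteq\dots\supseteq\mathcal F_j$, then*
$$\sum_{l=i}^j x_l\le\frac{1+\ln(1+dN_i/N_j)}{d}.$$

The second is unemployment. APs that share the targets of a level leave their tails behind, and these tails then crowd the cells of later levels.

**Lemma 3.** *If $i<j$, then $z_iz_j\le2^{j-i}a_jN_j/(a_iN_i)$.*

*Proof.* See Appendices B and C.

For size taxes and $\rho>1$, the tie-breaking rule is not needed. Replace the air times $\rho$ by values in $(\max(1,\rho/2),\rho]$ that increase strictly with the user index. In any core stable association, order the cells by decreasing payoff. Exchanging a slow user for an available slow user of smaller index strictly raises the payoff, and so would give a blocking cell. This is the only use of Lemma 1(a) in the proofs, so Theorem 1 persists up to a factor two.

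## V. Guarantees for Rotating Taxes

**Theorem 2.** *For $1<\alpha\le\infty$ and all $F$ and $\rho$,*
$$P^{\rm tax}_\alpha(F,\rho)=O_\alpha\Big(\rho^{1-1/\alpha}\Big(1+\frac{\log F}{\log2\rho}\Big)\Big).$$

**Theorem 3.** *For $0\le\alpha\le1$ and all $F$ and $\rho$, we have $P^{\rm tax}_\alpha(F,\rho)=O_\alpha(\log2\rho)$. Moreover, some rotation of scaled Gaussian taxes achieves at least $1/24$ of the value $M_1$ of the best fixed association.*

*Proof.* See Appendices E to G.

**Corollary 1.** *For $1<\alpha<\infty$ and $F\ge\max(2,\rho^2)$, both prices are*
$$\Theta_\alpha\Big(\rho^{1-1/\alpha}\,\frac{\log F}{\log2\rho}\Big).$$
*For fixed $\rho$ and $\alpha$, as $F\to\infty$, both prices are $\Theta(1)$ if $\alpha\le1$ and $\Theta(\log F)$ if $1<\alpha\le\infty$.*

## VI. Conclusion

For a fixed range of rates, proportional fairness is the strictest $\alpha$-fair objective that rotating anonymous controls approximate uniformly in the size of the network. For finite $\alpha>1$ and $F\ge\max(2,\rho^2)$, scaled Gaussian taxes already have the optimal worst-case order.

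A factor $O(\log2\rho)$ remains open for $\alpha\le1$ and for $\alpha=\infty$. Our upper bounds are existence results and ignore the cost of handovers. Our lower bounds use arbitrary coverage, and planar networks may behave better.

## Appendix: Proofs

### A. Proof of Lemma 1

(a) Order the APs as the greedy procedure forms their cells, with idle APs last. Suppose that $f$ takes $w$ and leaves $w'$. Exchanging the two gives a cell of available players with the same payoff and an earlier lexicographic rank, a contradiction.

(b) Let the cells be $(f_1,B_1),\dots,(f_k,B_k)$ in serial order, and let $0<\delta<1/(\rho W)$. Put $e_{f_i}=\delta^i$ and $\hat q_{f_i}=|B_i|$. Give every other AP the scale $\delta^{k+1}$. Choose $s$ so that $\exp(-1/2s^2)\le\delta^{k+1}$.

A cell of $f_i$ with $|B_i|$ users then has payoff in $(\delta^{i+1},\delta^i]$. All other cells have payoff at most $\delta^{k+1}$. At step $i\le k$, the greedy procedure therefore gives $f_i$ the first $|B_i|$ users of its list. ∎

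### B. Proof of Lemma 2

Use the order of Lemma 1(a). Call an AP *active* if it takes a target from one of the levels $i,\dots,j$. Let $f$ be active, with $k$ active APs after it. Fix $l\in[i,j]$ with $v=v_{fl}>0$.

These $k$ APs all belong to $\mathcal F_l$. Indeed, $f$ covers the targets of levels $i,\dots,l-1$, and by Lemma 1(a) it leaves none of them. A later active AP thus takes a target of some level in $[l,j]$. In particular, $k\le N_l\le a_l$.

Let $w$ be the first target of level $l$ that $f$ takes. Its $v$ targets meet at least $vd/N_l$ blocks. In each of these blocks except the first, consider the decoys of the $k$ later active APs. No AP before $f$ took such a decoy, since it would have done so at air time $\rho$ and would then have taken $w$ too. Hence $f$ takes them all. It also takes its $a_l$ heads.

Level $l$ therefore contributes to $n_f$ at least
$$a_l+k\Big(\frac{vd}{N_l}-1\Big)+v\ \ge\ \frac{v}{N_l}(kd+N_j).$$
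Summing over $l$ gives $\sum_{l=i}^j v_{fl}/(N_ln_f)\le1/(kd+N_j)$. Distinct active APs have distinct values $k<N_i$, so
$$\sum_{l=i}^jx_l\le\sum_{k=0}^{N_i-1}\frac1{kd+N_j}\le\frac1{N_j}+\frac1d\ln\Big(1+\frac{dN_i}{N_j}\Big).$$
Finally, $N_j\ge d$. ∎

### C. Proof of Lemma 3

Assume $z_i>0$. At least $N_ix_i$ APs take a target of level $i$. Let $E$ contain all of them but the last, so that $|E|\ge N_iz_i$.

An AP of $E$ leaves a target of level $i$ available. By Lemma 1(a), it takes no tail of level $i$ and no target of level $j$.

Suppose that $f$ takes a target of level $j$. Then $f\notin E$. For each $g\in E$, the $b_{ij}$ tails of level $i$ created for $(g,j,f)$ are available to $f$, which must take them. Thus $n_f\ge N_iz_ib_{ij}$. Level $j$ has $a_jN_j$ targets, so
$$z_j\le x_j\le \frac{a_j}{N_iz_ib_{ij}}=\frac{2^{j-i}a_jN_j}{a_iN_iz_i}.\qquad∎$$

### D. Proof of Theorem 1

Let $d$ be the largest power of two not exceeding $\sigma$. Given $G$, let $L$ be the largest integer with $2dG^{L-1}\le F$. Since $F\ge\max(2,d^2)$, we have $L\ge1$ and $G^L>\sqrt F/2$. Hence $L\ge\log F/(4\log G)$. The network uses at most $2N_1\le F$ APs. Note also that $\sum_i1/N_i\le2/d$.

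*A central schedule.* Put $\bar a_g=\sum_{i:\,g\in\mathcal F_i}a_i$. During half of the time, each AP $g$ serves its heads, the tails it owns, and $a_i$ targets from each of its levels $i$. These are at most $3\bar a_g$ users, each with long-run throughput at least $1/(6\rho\bar a_g)$. During the other half, it serves its $d\bar a_g$ decoys, which obtain $1/(2d\bar a_g)$ each. Call this vector $r^*$.

*Finite $\alpha$.* Take the sets $\mathcal F_i$ nested. Let $G$ be the least power of two with $G^\gamma\ge16$, and let $a_i=N_1\lceil G^{(i-1)/\alpha}\rceil$. Then
$$N_1^{\alpha+1}\le N_ia_i^\alpha\le2^\alpha N_1^{\alpha+1}.$$

Lemma 3 gives $z_iz_j\le2\cdot8^{i-j}\le4^{i-j}$ for $i<j$. If $z_{i^*}$ is largest, it follows that $z_j\le2^{-|j-i^*|}$ for $j\ne i^*$. The levels with $|j-i^*|>\log d$ thus contribute at most $4/d$ to $\sum_jx_j$. Applying Lemma 2 to the other levels yields
$$\sum_jx_j\le Z:=\frac{5+\ln(1+dG^{2\log d})}{d}=O_\alpha\Big(\frac{\log2\rho}{\sigma}\Big).$$

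For any rotation $r\in\mathcal R^{\rm an}$, the time averages $\xi_i$ of the $x_i$ also sum to at most $Z$. Convexity, applied first within each level and then across levels, gives
$$\sum_wr_w^{-\beta}\ge\sum_ia_iN_i\Big(\frac{\rho a_i}{\xi_i}\Big)^\beta\ge\rho^\beta N_1^{\alpha+1}L\Big(\frac LZ\Big)^\beta .$$

On the other hand, $d^\alpha\le\rho^\beta$. Also $\bar a_g=O_\alpha(a_j)$, where $j$ is the last level of $g$. Therefore
$$\sum_w(r^*_w)^{-\beta}\le\sum_g\big(3\cdot6^\beta\rho^\beta+2^\beta d^\alpha\big)\bar a_g^\alpha=O_\alpha\big(\rho^\beta N_1^{\alpha+1}L\big).$$
So $M_\alpha(r^*)/M_\alpha(r)=\Omega_\alpha(L/Z)$. Since $G$ depends only on $\alpha$, this is the first bound.

*Max-min fairness.* Take the sets $\mathcal F_i$ disjoint, $G=8d^2$ and $a_i=N_1$. Lemma 3 now gives $z_j\le(2d)^{-|j-i^*|}$ for $j\ne i^*$. Applying Lemma 2 to level $i^*$ alone, we obtain
$$\sum_jx_j\le Z':=\frac{5+\ln(1+d)}d .$$
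In any rotation, some target therefore obtains at most $Z'/(L\rho N_1)$. Under $r^*$, everyone obtains at least $1/(6\rho N_1)$. The ratio is at least $L/(6Z')=\Omega(\rho\log F/\log^22\rho)$. ∎

### E. Home Access Points

Let $\mathcal R^{\rm ser}$ be the convex hull of the throughput vectors of serial associations. By Lemma 1(b), each of its vectors is dominated by one of $\mathcal R^{\rm tax}$. It suffices to prove the upper bounds for $\mathcal R^{\rm ser}$.

We use the rounding theorem of Lenstra, Shmoys and Tardos [13]. Suppose that a fractional assignment of jobs to unrelated machines has loads at most $D$ and uses only pairs of size at most $D'$. Then some integral assignment on these pairs has loads at most $D+D'$. The next lemma is a standard consequence, known from the comparison of preemptive and nonpreemptive schedules (see [14]).

**Lemma 4.** *For every $r^*\in\mathcal R$, the users can be partitioned into sets $H_f$, with $H_f$ covered by $f$, such that $\sum_{w\in H_f}r^*_wt_{wf}\le4$ for all $f$.*

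*Proof.* Fix a schedule achieving $r^*$, and write the throughput that $w$ receives from $f$ as $y_{wf}/t_{wf}$. Then $y_{wf}$ is a fraction of time, with $\sum_wy_{wf}\le1$ and $\sum_fy_{wf}\le1$.

Users with $r^*_w=0$ may go to any covering AP. For another user, the pairs with $r^*_wt_{wf}>2$ supply at most $r^*_w/2$. Assign $w$ fractionally to the remaining pairs, in proportion to what they supply. The fraction sent to $f$ is at most $2y_{wf}/(r^*_wt_{wf})$. With sizes $r^*_wt_{wf}$, the rounding theorem applies with $D=D'=2$. ∎

We call $f$ the *home* of the users in $H_f$.

### F. Proof of Theorem 2

Let $1<\alpha<\infty$. We give more weight to the users that the best rotation serves badly. We then find a few serial associations that serve half of this weight well, and compare them with that rotation.

**Step 1: sizes.** Let $r^*$ maximize $M_\alpha$ on $\mathcal R$, and take homes from Lemma 4. APs with $H_f=\emptyset$ stay idle in our associations and are ignored below.

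Put $\tau_i=\rho2^{-i}$ for the integers $0\le i\le\log\rho$. For $w\in H_f$, let $\tau(w)$ be the least $\tau_i\ge t_{wf}$. By Hölder's inequality and Lemma 4,
$$S^0_f:=\sum_{w\in H_f}\tau(w)^\gamma\le8^\gamma\Big(\sum_{w\in H_f}(r_w^*)^{-\beta}\Big)^{1/\alpha}.$$
Let the *size* $S_f$ be the larger of $S^0_f$ and the mean of all the $S^0_g$. Then $S_f\ge|H_f|\ge1$, and
$$m_0:=\sum_fS_f\le2F\min_fS_f,\qquad Q:=\sum_fS_f^\alpha\le2\cdot8^\beta\sum_w(r_w^*)^{-\beta}.$$

**Step 2: weights.** Let $r$ minimize $\Phi=\sum_wr_w^{-\beta}$ on $\mathcal R^{\rm ser}$. The minimum is finite, since everyone is served when each AP takes its whole list. Put $\Lambda=(\Phi/Q)^{1/\beta}$. We have $M_\alpha(r^*)/M_\alpha(r)\le8\cdot2^{1/\beta}\Lambda$, so it remains to bound $\Lambda$.

Give $w$ the weight $u_w=(\Lambda r_w)^{-\beta}$. The weights sum to $Q$. First-order optimality gives $\sum_wu_wr'_w/r_w\le Q$ for every $r'\in\mathcal R^{\rm ser}$. Hence, if a serial association puts each user $w$ of a set $X$ in a cell of load at most $\lambda u_w^{1/\beta}$, then
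$$u(X)\le\lambda Q/\Lambda.\tag{1}$$

**Step 3: heights and windows.** Split each weight $u_w$ among the APs covering $w$, and let $\kappa_f$ be the total received by $f$. Define the *height*
$$h_f=S_f^\beta+\frac{u(H_f)+\kappa_f}{S_f},\qquad\text{so that}\qquad\sum_fS_fh_f=3Q.$$
Choose the split that minimizes $\sum_fS_fh_f^2$. The derivative in $\kappa_f$ is $2h_f$. Hence $w$ gives weight only to the lowest APs that cover it. Call their height $h(w)$.

Put $\omega=2\sigma^{\gamma/2}$ and $m_k=m_0\omega^{-k}$. An AP $f$ lies in *window* $k\ge0$ if
$$m_{k+1}<\sum_{g:\,h_g\ge h_f}S_g\le m_k .$$
APs of equal height share a window, and later windows are higher. The windows from $k$ onward have total size at most $m_k$. At most $I=1+\log(2F)/\log\omega$ windows are nonempty. The window of a user is that of its lowest covering APs.

Let $\eta_k$ be the greatest height in window $k$, or zero if the window is empty. Lay intervals of lengths $S_f$ along $[0,m_0]$ by decreasing height. The height is at least $\eta_k$ on $[m_{k+2},m_{k+1}]$, whose length is at least $m_k/(2\omega)$. Integrating gives
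$$\sum_k\eta_km_k\le6\omega Q.\tag{2}$$

**Step 4: classes and agents.** Put $R_i=2^{i\gamma}=\sigma/\tau_i^\gamma\in[1,\sigma]$. We classify the users as follows.

- If $u_w\ge\sigma h(w)/12$, then $w$ has class 0. Its *agents* are the APs that receive part of its weight.
- Otherwise, let $f$ be its home and let $\tau(w)=\tau_i$. If $u_w\ge\tau_i^\gamma h_f/12$, then $w$ has class $i$ and its agent is $f$.
- The remaining users have no class. They weigh at most $\sum_fS_fh_f/12=Q/4$.

If $w$ has window $k$, class $i$ and agent $f$, then $f$ lies in a window from $k$ onward, and
$$t_{wf}\le\tau_i,\qquad h_f\le12u_w/\tau_i^\gamma,\qquad h_f\le R_i\eta_k.\tag{3}$$

**Step 5: the associations.** Let $\nu=(1+\gamma/2)/(1+\gamma)<1$ and $\pi_i=A\tau_iR_i^\nu$, where $A\ge2$ is fixed below. For each nonempty window $k$ and each class $i$, define the serial association $\mu_{ki}$ in two phases.

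1. The APs of the windows before $k$ take their whole lists.
2. The other APs act by nondecreasing height. Each $f$ takes the longest prefix $B_f$ of load at most $\pi_iS_f$.

In the rest of this step, sums are over APs of the second phase. Users available at its start have their homes among these APs, so $\sum_f|B_f|\le m_k$.

Suppose that $f$ leaves available a user of air time at most $t$, where $t\le\pi_i/2$. Its load then exceeds $\pi_iS_f-t$, and all its users have air time at most $t$. Thus
$$|B_f|\ge\pi_iS_f/(2t).\tag{4}$$

Call a user an *orphan* if it is still available after its home has acted. Suppose that $g$ has orphans, and let $t$ be their least air time at $g$. They number at most $S_g/t^\gamma$. This is at most $2S_g/\pi_i^\gamma$ if $t>\pi_i/2$, and at most $2|B_g|/\pi_i^\gamma$ otherwise, by (4). So there are at most $4m_k/\pi_i^\gamma$ orphans in all.

A user of $B_f$ that is not an orphan has a home at least as high as $f$. Consequently
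$$\sum_{f:\,h_f\le R_i\eta_k}h_f|B_f|\le\sum_gS_g\min(h_g,\sigma\eta_k)+\frac{4R_i\eta_km_k}{\pi_i^\gamma}.\tag{5}$$

**Step 6: little weight is blocked.** Call $f$ *blocked* in $\mu_{ki}$ if it leaves available a user of air time at most $\tau_i$. By (4), a blocked AP has $S_f\le2|B_f|/(AR_i^\nu)$.

Let $Y_{ki}$ be the weight of the users of window $k$ and class $i$ whose agents are all blocked in $\mu_{ki}$. This weight is included in the sum of $u(H_f)+\kappa_f\le S_fh_f$ over these agents. By (3), $Y_{ki}$ is at most $2/(AR_i^\nu)$ times the right side of (5).

We sum that right side over $k$. Let $J=1+\lceil2/\gamma\rceil$, so that $\omega^{J-1}\ge\sigma$. In the first term, the APs of windows $k,\dots,k+J-1$ contribute at most $3JQ$ in total. By (2), later windows contribute at most $\sum_k\sigma\eta_km_{k+J}\le6Q$. For the second term, use (2) and $\pi_i^\gamma\ge\sigma R_i^{\nu\gamma-1}$. Since $\nu(1+\gamma)=1+\gamma/2$, we obtain
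$$\sum_kY_{ki}\le\frac QA\Big[(6J+12)R_i^{-\nu}+96\,(R_i/\sigma)^{1-\gamma/2}\Big].$$
Both terms are geometric in $i$, and $1\le R_i\le\sigma$. Some $A$ depending only on $\alpha$ therefore gives $\sum_{k,i}Y_{ki}\le Q/4$.

**Step 7: conclusion.** Users of total weight at least $Q/2$ have an agent $f$ that is not blocked in their own association $\mu_{ki}$. Such a user $w$ is not covered in the first phase. It is therefore taken in the second phase, by an AP $g$ acting no later than $f$. Since $S_g^\beta\le h_g\le h_f$, (3) bounds the load of its cell by
$$\pi_ih_f^{1/\beta}\le12^{1/\beta}A\sigma R_i^{\nu-1}u_w^{1/\beta}.$$
Apply (1) to each $\mu_{ki}$ and add the results:
$$\frac Q2\le\frac Q\Lambda\,12^{1/\beta}A\sigma I\sum_iR_i^{\nu-1}.$$
Thus $\Lambda=O_\alpha(\sigma I)$. Since $\log\omega\ge(\gamma^2/2)\log2\rho$, the theorem follows for finite $\alpha$.

For $\alpha\ge2$ we have $\beta\ge1$, $\gamma\ge1/2$ and $3/4\le\nu\le5/6$, so all the constants above are absolute. In a fixed network, $M_\infty\le M_\alpha\le W^{1/\beta}M_\infty$. Letting $\alpha\to\infty$ proves the remaining case. ∎

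### G. Proof of Theorem 3

**Imitating an association.** Take an association $\mu$ with loads $T_f$, and let $A\ge2$. Its APs act by nondecreasing $T_f$, and each takes the longest prefix of load at most $AT_f$. A user of $\mu$ is *missed* if it is still available after its AP in $\mu$ has acted. Every other user of $\mu$ keeps at least $1/A$ of its throughput.

Suppose that $f$ takes $B_f$ and misses $\ell_f>0$ of its users. Let $t$ be the air time of the first user it leaves on its list. Then $\ell_ft\le T_f$ and $|B_f|t>AT_f-t\ge(A-1)T_f$. Hence
$$|B_f|\ge(A-1)\ell_f.\tag{6}$$
In particular, at most $W/(A-1)$ users are missed.

**Comparison with a fixed association.** We may assume that $\mu$ serves everyone. For each $j\ge1$, imitate it with $A=1+2^j$ during a fraction $2^{-j}$ of the time. Let $j(w)$ be the first $j$ at which $w$ is not missed. At most $2^{-j}W$ users have $j(w)>j$, so the mean of $j(w)$ is at most 2. User $w$ keeps at least a fraction $\frac23\,4^{-j(w)}$ of its throughput. The geometric mean therefore falls by a factor of at most 24.

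**Comparison with a schedule.** Let $r^*$ be optimal in $\mathcal R$, take homes from Lemma 4, and put $K=1+\lfloor\log\rho\rfloor$. Split $H_f$ into groups $H_{fi}$ with air times in $[2^i,2^{i+1})$, for $0\le i<K$. Let $T_{fi}$ be the load of $H_{fi}$, and put
$$\lambda_{fi}=\frac14\sum_{w\in H_{fi}}r^*_wt_{wf},\qquad\text{so that}\qquad\sum_i\lambda_{fi}\le1 .$$
Obtain $\bar r$ by averaging $r^*$ within each group. Then $M_\alpha(\bar r)\ge M_\alpha(r^*)$ by concavity, and $\bar r_wT_{fi}\le8\lambda_{fi}$ for $w\in H_{fi}$.

Let each AP select at most one group, choosing $H_{fi}$ with probability $p_{fi}=\lambda_{fi}/2+1/(2K)$. Imitate the resulting association, and let $r^A\in\mathcal R^{\rm ser}$ be the expected throughput vector.

Call $w\in H_{fi}$ *good* if it is missed with probability at most $p_{fi}/2$. A good user has
$$r^A_w\ge\frac{p_{fi}}{2AT_{fi}}\ge\frac{\bar r_w}{32A}.\tag{7}$$
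Every other user is missed with probability at least $1/(4K)$. So at most $4KW/(A-1)$ users are not good.

For $\alpha=1$, use $A=1+4K2^j$ during a fraction $2^{-j}$ of the time, for each $j\ge1$. Let $j(w)$ be the first $j$ at which $w$ is good. Its mean is again at most 2, and $w$ obtains at least $\bar r_w/(160K4^{j(w)})$. The loss is at most $2560K$.

For $\alpha<1$, put $b=1-\alpha$ and $A=1+4K$. We have $1/T_{fi}\ge\bar r_w/8$ for $w\in H_{fi}$. By (6), every outcome $r'$ of the imitation thus satisfies
$$\sum_w(r'_w)^b\ge4K\sum_{w\text{ missed}}\Big(\frac{\bar r_w}{8A}\Big)^b.$$
Taking expectations and using Jensen's inequality,
$$\sum_w(r^A_w)^b\ge\sum_{w\text{ not good}}\Big(\frac{\bar r_w}{8A}\Big)^b .$$
Together with (7), this gives $\sum_w\bar r_w^{\,b}\le2(32A)^b\sum_w(r^A_w)^b$. The loss is at most $2^{1/b}\cdot32A=O_\alpha(\log2\rho)$. ∎
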